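\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\T}{{\mathtt T}}

\begin{document}

\title{On Yuan's lemma for any number of quadratic forms\\ and second-order optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

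\begin{abstract}
We study the verification of second-order optimality conditions when the Lagrange multiplier is not unique. If the multipliers form a segment, Yuan's lemma on two quadratic forms reduces the test on the critical subspace to a linear matrix inequality. We prove a counterpart of this lemma for $k$ arbitrary forms in $n$ variables. Their maximum is nonnegative if, and only if, a sum-of-squares identity of degree $O(k)$, independent of $n$, holds modulo the stationarity equations of a logarithmic barrier. The barrier parameters are generic, and nothing is assumed about the forms. This gives an exact S-lemma of polynomial size for any fixed number of quadratic constraints. It also shows that, under the Mangasarian-Fromovitz condition, one semidefinite program decides the classical second-order condition on the whole critical cone. The program has polynomial size when the rank deficiency and the number of indices violating strict complementarity are bounded. In contrast, verification is coNP-hard as soon as the rank is allowed to increase by two near the point, instead of by one as in the Andreani-Mart\'{\i}nez-Schuverdt conjecture.
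\end{abstract}

\noindent{\bf Keywords:} Nonlinear optimization, Second-order optimality conditions, Yuan's lemma, S-lemma, Sums of squares, Semidefinite programming.

\noindent{\bf AMS Classification:} 90C46, 90C22, 90C20, 14P10

\section{Introduction}

This paper is about second-order optimality conditions that involve more than one Lagrange multiplier, and about how they can be verified. Consider the problem
\begin{equation}\label{problem}
\begin{array}{ll}
\mbox{minimize}& f(x),\\
\mbox{subject to}& h_i(x)=0,\quad i=1,\dots,m,\\
& g_j(x)\le 0,\quad j=1,\dots,p,
\end{array}
\end{equation}
with data of class $C^2$ on $\R^n$. Given a feasible point $x^*$, let $A(x^*)$ be the set of the $q$ active inequalities. Let $J(x)$ be the Jacobian matrix of $h$ together with the $g_j$, $j\in A(x^*)$. The Mangasarian-Fromovitz Constraint Qualification (MFCQ) asks that the $\nabla h_i(x^*)$ be linearly independent, and that some vector orthogonal to them have a negative inner product with each $\nabla g_j(x^*)$, $j\in A(x^*)$.

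At a local minimizer satisfying MFCQ, each critical direction has a multiplier for which the Lagrangian has nonnegative curvature along it. Behling, Haeser, Ramos and Viana \cite{bhrv} point out two obstacles to using this condition in an algorithm: it refers to all multipliers, and it is posed on a cone. They therefore look for situations in which one multiplier serves all directions of the critical subspace. This happens when the rows of $J(x^*)$ have rank deficiency one \cite{bt}. It also happens when the rank of $J(x)$ increases by at most one near $x^*$, as conjectured in \cite{ams}, proved in part in \cite{bhrv}, and proved in full in \cite{masc}.

These results rest on Yuan's lemma \cite{yuan}: the maximum of two quadratic forms is nonnegative exactly when some convex combination of them is positive semidefinite. The statement is false for three forms. The problem of finding a criterion for the sign of the maximum of several forms appears in the list of Hiriart-Urruty \cite{hu}. What makes Yuan's criterion useful is that it is exact, convex and small, and that it needs no hypothesis. We give a criterion with these properties for every fixed number of forms.

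Let $P_1,\dots,P_k$ be real symmetric $n\times n$ matrices. Choose a positive definite matrix $G$ and weights $a_1,\dots,a_k>0$. The stationarity equations of the barrier function
\begin{equation}\label{barrier}
d^\T Gd-\sum_{i=1}^k a_i\log(-d^\T P_id),
\end{equation}
written with a multiplier $y\in\R^k$, are
\begin{equation}\label{system}
F(y,d):=\Big(G+\sum_{i=1}^k y_iP_i\Big)d=0,\qquad E_i(y,d):=y_i\,d^\T P_id+a_i=0,\quad i=1,\dots,k.
\end{equation}

\begin{main}
Let $P_1,\dots,P_k$ be arbitrary. For almost every $(G,a)$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\max_{1\le i\le k}d^\T P_id\ge0$ for all $d\in\R^n$;
\item[(ii)] there are sums of squares $\sigma_0,\dots,\sigma_k\in\R[d]$ of degree at most $4k$, and polynomials $\xi_j,\eta_i\in\R[y,d]$, such that
\begin{equation}\label{cert}
1+\sigma_0(d)+\sum_{i=1}^k y_i\sigma_i(d)=\sum_{j=1}^n\xi_jF_j+\sum_{i=1}^k\eta_iE_i,
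\end{equation}
where each product on the right has degree at most $k+1$ in $y$ and at most $6k$ in $d$.
\end{enumerate}
The implication from (ii) to (i) holds for every $(G,a)$.
\end{main}

We call \eqref{cert} a \emph{certificate}. Finding one is a semidefinite feasibility problem with $k+1$ blocks of order $\binom{n+2k}{2k}$ and $\binom{2k+1}{k}\binom{n+6k}{6k}$ linear equations. For fixed $k$, its size is polynomial in $n$. When (i) fails, the dual program returns a vector on which all the forms are negative.

Earlier work offers some of these features, but to our knowledge not all of them together. Extensions of Yuan's lemma with constant coefficients require special families of forms \cite{polyak,haeser}. Statement (i) can be decided in polynomial time for fixed $k$ by the methods of real algebraic geometry \cite{barvinok,gp,bienstock}, which do not provide a convex reformulation. The Positivstellensatz applies to all data, but the general degree bound of \cite{lpr} is a tower of exponentials that involves $n$. The rates in \cite{rates} bound the degree in terms of a prescribed accuracy. Sums of squares modulo optimality equations were introduced in \cite{nds,nie}. They are exact under regularity assumptions, at an order which those papers do not bound independently of $n$.

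The closest precedent concerns generic data. Critical point ideals of generic quadrics have a degree of regularity bounded in terms of the number of quadrics \cite{fss}, and on a finite set a sum-of-squares representation follows by interpolation \cite{parrilo}. That approach does not cover the case in which the minimum of $\max_i d^\T P_id$ on the sphere is zero, nor other degenerate forms. Certificates need not survive a passage to the limit, and \eqref{system} may have large and singular sets of solutions at infinity. Our main step shows that these solutions cost only $O(k)$ in the degree, whatever their singularities.

Section \ref{sec:review} recalls the optimality conditions that we use. Section \ref{sec:main} proves the Main Theorem and applies it to problem \eqref{problem}. It ends by showing that rank deficiency and rank increase, which lead to the same conclusion when they equal one, behave very differently afterwards. Section \ref{sec:final} contains closing comments.

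\section{Second-order optimality conditions}\label{sec:review}

Let $L(x,\lambda,\mu)=f(x)+\lambda^\T h(x)+\mu^\T g(x)$. The set $\Lambda(x^*)$ of Lagrange multipliers consists of the pairs $(\lambda,\mu)$ with $\nabla_xL(x^*,\lambda,\mu)=0$, $\mu\ge0$ and $\mu_j=0$ for $j\notin A(x^*)$. Under MFCQ it is a polytope, nonempty at a local minimizer. Its dimension is at most the \emph{rank deficiency} $m+q-\operatorname{rank}J(x^*)$. The critical cone and the critical subspace are
\begin{align*}
C(x^*)&=\{d:\ \nabla f(x^*)^\T d=0,\ \ \nabla h_i(x^*)^\T d=0\ \forall i,\ \ \nabla g_j(x^*)^\T d\le0\ \forall j\in A(x^*)\},\\
S(x^*)&=\operatorname{Ker}J(x^*).
\end{align*}

\begin{theorem}[\cite{bental,bs}]\label{classical}
If $x^*$ is a local minimizer of \eqref{problem} at which MFCQ holds, then
\begin{equation}\label{soc}
\max_{(\lambda,\mu)\in\Lambda(x^*)}d^\T\nabla^2_{xx}L(x^*,\lambda,\mu)d\ge0\qquad\mbox{for all }d\in C(x^*).
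\end{equation}
Conversely, a feasible point with MFCQ and $\Lambda(x^*)\neq\emptyset$ is a strict local minimizer if this maximum is positive for all nonzero $d\in C(x^*)$.
\end{theorem}

The condition used in the analysis of algorithms is the following one.

\begin{definition}
The \emph{weak second-order optimality condition} (WSOC) holds at $x^*$ if the matrix $\nabla^2_{xx}L(x^*,\lambda,\mu)$ is positive semidefinite on $S(x^*)$ for some $(\lambda,\mu)\in\Lambda(x^*)$.
\end{definition}

WSOC is a linear matrix inequality in the multiplier. The tool that leads from \eqref{soc} to WSOC is Yuan's lemma.

\begin{lemma}[Yuan \cite{yuan}]\label{yuan}
Two real symmetric matrices satisfy $\max\{d^\T P_1d,d^\T P_2d\}\ge0$ for all $d$ if, and only if, $\theta P_1+(1-\theta)P_2$ is positive semidefinite for some $\theta\in[0,1]$.
\end{lemma}

\begin{theorem}[Baccari and Trad \cite{bt}; Mascarenhas \cite{masc}]\label{known}
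Let $x^*$ be a local minimizer of \eqref{problem} at which MFCQ holds. Then WSOC holds in each of the following cases:
\begin{enumerate}
\item $\dim\Lambda(x^*)\le1$, in particular if the rank deficiency is at most one;
\item $\operatorname{rank}J(x)\le\operatorname{rank}J(x^*)+1$ for all $x$ near $x^*$.
\end{enumerate}
\end{theorem}

The second case has recently been extended to a weaker constraint qualification \cite{ahrs}. In neither case can ``one'' be replaced by ``two''. This is shown by the example of Arutyunov \cite{aru} and Anitescu \cite{ani}, which we quote in the form given in \cite{baccari,bhrv}.

\begin{example}\label{ex}
Minimize $x_3$ subject to $Q_i(x_1,x_2)\le x_3$, $i=1,2,3$, where
\[
Q_1=2\sqrt3x_1x_2-2x_2^2,\qquad Q_2=x_2^2-3x_1^2,\qquad Q_3=-2\sqrt3x_1x_2-2x_2^2.
\]
Since $Q_1Q_2+Q_2Q_3+Q_3Q_1=0$, the three forms are never all negative, and the origin is a minimizer. The multipliers form a triangle. Every convex combination of the $Q_i$ has trace $-2$, so WSOC fails.
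\end{example}

Thus a test that is valid at all minimizers under MFCQ has to go beyond WSOC. We will test \eqref{soc} itself.

\section{The certificate}\label{sec:main}

In this section we prove the Main Theorem and draw its consequences. Throughout, $k,n\ge1$, $G$ is positive definite and all $a_i$ are positive. We begin with the elementary part.

\begin{lemma}\label{center}
There is $d\in\R^n$ with $d^\T P_id<0$ for all $i$ if, and only if, \eqref{system} has a real solution with $y\ge0$. The vector $d$ of any such solution satisfies these inequalities.
\end{lemma}

\begin{proof}
Suppose that the open set where all the forms are negative is nonempty. The function \eqref{barrier} tends to $+\infty$ at its boundary and at infinity, so it has a minimizer $d$ there. With $y_i=-a_i/d^\T P_id>0$, the vanishing of the gradient gives \eqref{system}. Conversely, $y_i\ge0$ and $y_i\,d^\T P_id=-a_i$ imply $d^\T P_id<0$.
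\end{proof}

Let $\Gamma\subset\C^k\times\C^n$ be the set of complex solutions of \eqref{system}. A point of $\Gamma$ is determined by its component $d$. The next assumption specifies the admissible barrier parameters.

\begin{assumption}\label{generic}
The pair $(G,a)$ has the following properties.
\begin{enumerate}
\item[(A1)] The Jacobian matrix of \eqref{system} is nonsingular at each point of $\Gamma$. In particular, $\Gamma$ is finite.
\item[(A2)] No $y\in\C^k$ and $d\in\C^n\setminus\{0\}$ satisfy $F(y,d)=0$ and $y_i\,d^\T P_id=0$ for all $i$.
\item[(A3)] The numbers $a_1,\dots,a_k$ are linearly independent over $\mathbb Q$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{ae}
For any $P_1,\dots,P_k$, Assumption \ref{generic} holds for almost every $(G,a)$.
\end{lemma}

\begin{proof}
This is clear for (A3). For the other two properties we allow complex parameters and show that they fail only on a proper algebraic subset. The real points of such a subset have measure zero.

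For $a\neq0$, every solution of \eqref{system} has $d\ne0$. Where $d\neq0$, the derivative of $(F,E)$ with respect to $(G,a)$ is surjective, since $G\mapsto Gd$ maps the symmetric matrices onto $\C^n$. The algebraic version of Sard's theorem gives (A1).

For $B\subset\{1,\dots,k\}$, let $X_B\subset\PP^{n-1}$ be the common zero set of the forms $d^\T P_id$, $i\in B$. Divide each $X_B$ into finitely many smooth locally closed pieces. By Bertini's theorem, for $G$ outside a proper algebraic subset, the quadric $d^\T Gd=0$ is transversal to all the pieces. That is, at a common point $[d]$, the linear form $v\mapsto v^\T Gd$ is nonzero on the tangent space of the cone over the piece. Suppose that $(y,d)$ violates (A2), and let $B=\{i:y_i\ne0\}$. Then $[d]\in X_B$ and $Gd=-\sum_{i\in B}y_iP_id$. Hence $d^\T Gd=0$, and $Gd$ annihilates that tangent space. This is a contradiction.
\end{proof}

Write $\R[y,d]_{s,t}$ for the polynomials of degree at most $s$ in $y$ and at most $t$ in $d$. The right-hand sides allowed in \eqref{cert} form the vector space
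\[
\mathcal I:=\Big\{\sum_j\xi_jF_j+\sum_i\eta_iE_i:\ \xi_j\in\R[y,d]_{k,6k-1},\ \eta_i\in\R[y,d]_{k,6k-2}\Big\}.
\]
The following proposition is the core of the paper.

\begin{proposition}\label{core}
Under Assumption \ref{generic}:
\begin{enumerate}
\item[(a)] every function $\Gamma\to\C$ is the restriction of a complex polynomial in $d$ of degree at most $2k$;
\item[(b)] every polynomial in $\R[y,d]_{1,4k}$ that vanishes on $\Gamma$ belongs to $\mathcal I$.
\end{enumerate}
\end{proposition}

The proof takes place on the space of multipliers, whose dimension is $k$, and this is why $n$ does not appear in the bounds. We work over $\C$ with the Zariski topology, and $\HH^i$ denotes hypercohomology. Besides the Mayer-Vietoris sequence and the two spectral sequences of a complex of sheaves, we use the following standard facts; see \cite{hartshorne} for the first three and \cite{hironaka} for the last.
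\begin{enumerate}
\item[(F1)] $H^i(\PP^r,\OO(j))=0$ for $0<i<r$, and also for $i=r$ when $j\ge-r$.
\item[(F2)] If $r$ sections of line bundles on a smooth variety of dimension $r$ have a finite zero scheme, their Koszul complex is a resolution of its structure sheaf.
\item[(F3)] A sheaf supported on a closed set of dimension $r$ has no cohomology in degrees above $r$.
\item[(F4)] Given finitely many nonzero ideal sheaves on $\PP^k$, there are a smooth projective variety $Y$ and a birational morphism $\pi:Y\to\PP^k$ with the following property. Each point of $Y$ has local coordinates in which each pulled-back ideal is generated by one monomial. Moreover, $R\pi_*\OO_Y=\OO_{\PP^k}$, so $\pi^*$ is an isomorphism on the hypercohomology of bounded complexes of vector bundles.
\end{enumerate}

Three ideas in the proof come from other contexts. Generic weights are used to exclude critical points at infinity in the study of the maximum likelihood degree \cite{chks,huh}. Diagonalization after blowing up ideals of minors underlies the variety of complete quadrics \cite{dcp}. The use of a Koszul complex on a blow-up to prove ideal membership comes from work on the Brian\c{c}on-Skoda theorem and the effective Nullstellensatz \cite{lt,el,mmrs}.

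\begin{proof}[Proof of Proposition \ref{core}]
\emph{Step 1: a complex on the space of multipliers.}
Take homogeneous coordinates $(y_0:\dots:y_k)$ on $\PP^k$ and $(z:d)$ on $\PP^n$. Put $P_0:=G$ and
\[
H:=\sum_{i=0}^ky_iP_i,\qquad \omega:=y_0z^2,\qquad \hat E_i:=y_i\,d^\T P_id+a_i\omega\quad(i=1,\dots,k).
\]
Let $\phi_1,\dots,\phi_{n+k}$ be the $n$ entries of $Hd$ followed by the $\hat E_i$. They generate an ideal $I$ of the bigraded ring $\mathcal R=\C[y_0,\dots,y_k;z,d]$. The bidegree of $\phi_j$ is $(1,e_j)$, where $e_j=1$ for $j\le n$ and $e_j=2$ otherwise. For $B\subset\{1,\dots,n+k\}$ let $e(B)=\sum_{j\in B}e_j$, so that $e(B)\le n+2k$.

Twist the Koszul complex of the $\phi_j$ on $\PP^k\times\PP^n$ by $\OO(s,t)$, and take the direct image of each term on $\PP^k$. The result is a complex of vector bundles $\KK_{s,t}$ with terms
\[
\KK_{s,t}^{-j}=\bigoplus_{|B|=j}\OO(s-j)\otimes\C[z,d]_{t-e(B)},\qquad j\ge0.
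\]
Here $\C[z,d]_l$ is the space of forms of degree $l$, and it is zero for $l<0$.

Consider the spectral sequence $H^i(\PP^k,\KK_{s,t}^{-j})\Rightarrow\HH^{i-j}(\PP^k,\KK_{s,t})$. By (F1), only the rows $i=0$ and $i=k$ can be nonzero. In the row $i=k$, the term with $j=k$ vanishes for $s\ge0$, and the term with $j=k+1$ vanishes for $s\ge1$. Therefore
\begin{equation}\label{sections}
\mathcal R_{s,t}\to\HH^0(\PP^k,\KK_{s,t})\ \mbox{ is surjective for $s\ge0$, and its kernel is $I_{s,t}$ for $s\ge1$.}
\end{equation}

\emph{Step 2: interpolation.}
From now on $t\ge2k$. Let $U=\{y_0\ne0\}\subset\PP^k$, and let $\Sigma\subset U$ be the projection of $\Gamma$, a finite set. By (A2), the $\phi_j$ have no common zero in $U\times\PP^n$ with $z=0$. By (A1), their zero scheme in $U\times\PP^n$ is therefore $\Gamma$, with its reduced structure. By (F2), the Koszul complex resolves $\OO_\Gamma$ there.

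Since $t-e(B)\ge-n$, no term of the twisted complex has higher direct images, by (F1). Neither does $\OO_\Gamma$. Hence $\KK_{s,t}|_U$ is a resolution of the direct image of $\OO_\Gamma$. In particular, $\KK_{s,t}$ is exact on $U\setminus\Sigma$, and
\begin{equation}\label{values}
\HH^0(U,\KK_{s,t})=\C^\Gamma,
\end{equation}
where the class of a polynomial corresponds to its values on $\Gamma$ for $y_0=z=1$.

The open sets $U$ and $\PP^k\setminus\Sigma$ cover $\PP^k$, and the complex is exact on their intersection. The Mayer-Vietoris sequence gives
\[
\HH^0(\PP^k,\KK_{s,t})=\HH^0(U,\KK_{s,t})\oplus\HH^0(\PP^k\setminus\Sigma,\KK_{s,t}).
\]
Together with \eqref{sections} and \eqref{values} for $(s,t)=(0,2k)$, this proves (a).

\emph{Step 3: an identity at infinity.}
Apply (F4) to the ideals $(y_0),\dots,(y_k)$ and to the ideals $I_l(H)$ of $l\times l$ minors of $H$, $l=1,\dots,n$. These are nonzero because $G$ is nonsingular. Let $Z=\pi^{-1}(\{y_0=0\})$, and fix a point $o\in Z$, with local ring $\OO_o$ and coordinates $\zeta_1,\dots,\zeta_k$ as in (F4). Divide the $y_i$ by one of them that does not vanish at $\pi(o)$, and regard them as elements of $\OO_o$. We claim that
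\begin{equation}\label{local}
\omega=\sum_{j=1}^{n+k}\psi_j\phi_j,\qquad\mbox{with }\psi_j\in\OO_o[d]\mbox{ homogeneous of degree }2-e_j.
\end{equation}

First, $H=T^\T DT$ for some $T\in GL_n(\OO_o)$ and some diagonal matrix $D$. Indeed, if $\chi$ generates $I_1(H)$, then $H/\chi$ is a symmetric matrix over $\OO_o$ that is nonzero at $o$. After a constant change of basis, its first diagonal entry is a unit $u$. Completing the square shows that $H$ is congruent to $\chi\,(u\oplus H')$. Since $I_l(H)=\chi^lI_{l-1}(H')$, the ideals of minors of $H'$ are again principal, and we continue by induction. The diagonal entries of $D$ divide $\det H$, so each is a unit times a monomial.

Each $y_i$ is also a unit times a monomial. As $y_0$ vanishes at $o$, we may assume that $\zeta_1$ divides $y_0$. Let $\delta=\zeta_1\,\partial/\partial\zeta_1$. If $\chi$ is a unit times a monomial, then $\delta\chi/\chi$ belongs to $\OO_o$, and its value at $o$ is the exponent of $\zeta_1$ in $\chi$. Thus $\delta D=D'D$ with $D'$ diagonal over $\OO_o$, and $\delta y_i=\rho_iy_i$ with $\rho_i\in\OO_o$.

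We now compute $d^\T(\delta H)d$ in two ways. From $H=T^\T DT$ we get
\[
d^\T(\delta H)d=(Md)^\T Hd,\qquad M:=T^{-1}(2\,\delta T+D'T),
\]
and $M$ has entries in $\OO_o$. From $H=\sum y_iP_i$ we get
\[
d^\T(\delta H)d=\rho_0\,d^\T Hd+\sum_{i=1}^k(\rho_i-\rho_0)(\hat E_i-a_i\omega).
\]
Consequently, with $\alpha:=\sum_{i=1}^ka_i(\rho_i-\rho_0)$,
\[
\alpha\,\omega=\sum_{i=1}^k(\rho_i-\rho_0)\hat E_i+(\rho_0d-Md)^\T Hd.
\]
The numbers $\rho_i(o)$ are integers and $\rho_0(o)>0$, while $\rho_i=0$ for the index $i\ge1$ with $y_i=1$. So $\alpha(o)$ is a nontrivial integer combination of the $a_i$. It is nonzero by (A3). Hence $\alpha$ is a unit, and \eqref{local} follows.

\emph{Step 4: ideal membership.}
A bounded exact complex of vector bundles is locally split, so it stays exact when pulled back. Thus $\pi^*\KK_{s,t}$ is exact outside the disjoint closed sets $Z$ and $\pi^{-1}(\Sigma)$. Put $Y':=Y\setminus\pi^{-1}(\Sigma)$. As in Step 2,
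\begin{equation}\label{split}
\HH^0(Y,\pi^*\KK_{s,t})=\HH^0(\pi^{-1}(U),\pi^*\KK_{s,t})\oplus\HH^0(Y',\pi^*\KK_{s,t}).
\end{equation}

Multiplication by $\omega$ is a morphism $\pi^*\KK_{s,t}\to\pi^*\KK_{s+1,t+2}$. At a point of $Z$ it is homotopic to zero: by \eqref{local}, exterior multiplication by $(\psi_1,\dots,\psi_{n+k})$ is a homotopy. On $Y'$, the cohomology sheaves $\mathcal H^j$ of these complexes are supported on $Z$. So $\omega$ induces the zero map on all of them.

Since $\dim Z=k-1$, (F3) gives $H^i(Y',\mathcal H^j)=0$ for $i\ge k$. The spectral sequence $H^i(Y',\mathcal H^j)\Rightarrow\HH^{i+j}$ therefore yields a natural filtration
\[
\HH^0(Y',\pi^*\KK_{s,t})=\mathcal F^0\supset\mathcal F^1\supset\dots\supset\mathcal F^k=0.
\]
A morphism that is zero on the cohomology sheaves maps $\mathcal F^i$ into the term $\mathcal F^{i+1}$ of its target. Hence $\omega^k$ annihilates the second summand of \eqref{split}.

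Now let $\varphi\in\R[y,d]_{1,4k}$ vanish on $\Gamma$, and let $\hat\varphi\in\mathcal R_{1,4k}$ be its homogenization. By \eqref{values}, the class of $\hat\varphi$ is zero on $U$. So its pull-back lies in the second summand of \eqref{split}, and the class of $\omega^k\hat\varphi$ in $\HH^0(Y,\pi^*\KK_{k+1,6k})$ is zero. By (F4), this class is already zero on $\PP^k$. By \eqref{sections}, $\omega^k\hat\varphi\in I_{k+1,6k}$. Setting $y_0=z=1$ and taking real parts of the coefficients, we obtain $\varphi\in\mathcal I$.
\end{proof}

We can now prove the main result. The passage from interpolation to squares follows Parrilo \cite{parrilo}. Note that $\Gamma$ is invariant under conjugation. By taking real parts of coefficients in Proposition \ref{core}(a), every function $u:\Gamma\to\C$ with $u(\bar\gamma)=\overline{u(\gamma)}$ is the restriction of a \emph{real} polynomial in $d$ of degree at most $2k$.

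\begin{proof}[Proof of the Main Theorem]
If (i) fails, Lemma \ref{center} gives a real solution of \eqref{system} with $y\ge0$. There the left-hand side of \eqref{cert} is at least one and the right-hand side is zero. So (ii) implies (i) for every $(G,a)$.

Suppose that (i) holds. By Lemma \ref{ae}, we may take $(G,a)$ as in Assumption \ref{generic}. By Lemma \ref{center}, each real point $\gamma=(y,d)$ of $\Gamma$ has an index $i(\gamma)$ with $y_{i(\gamma)}<0$. For $i\ge1$, let $u_i(\gamma)=(-y_i)^{-1/2}$ if $\gamma$ is real and $i=i(\gamma)$, and let $u_i(\gamma)=0$ otherwise. Let $u_0$ vanish at the real points and take the values $\sqrt{-1}$ and $-\sqrt{-1}$ on each pair of conjugate nonreal points. Extend $u_0,\dots,u_k$ to real polynomials in $d$ of degree at most $2k$. Then
\[
1+u_0^2+\sum_{i=1}^ky_iu_i^2
\]
lies in $\R[y,d]_{1,4k}$ and vanishes on $\Gamma$. By Proposition \ref{core}(b) it belongs to $\mathcal I$, which is (ii).
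\end{proof}

Irrational weights are only a convenience of the proof. For fixed forms, the set of pairs $(G,a)$ for which the equivalence fails is semialgebraic and has measure zero. It is therefore contained in an algebraic hypersurface, and rational parameters outside that hypersurface can be used.

\begin{example}
Take the forms of Example \ref{ex}, and write $\equiv$ for equality modulo $E_1,E_2,E_3$. Multiplying $Q_1Q_2+Q_2Q_3+Q_3Q_1=0$ by $y_1y_2y_3$ gives $\sum_iy_i/a_i\equiv0$. The forms $Q_i(d)+3\|d\|^2$ are the squares of $\sqrt3d_1+d_2$, $2d_2$ and $\sqrt3d_1-d_2$. With $\sigma_i=(Q_i+3\|d\|^2)/(3a_i)$ we obtain the certificate
\[
1+\sum_{i=1}^3y_i\sigma_i=1+\frac13\sum_{i=1}^3\frac{y_iQ_i}{a_i}+\|d\|^2\sum_{i=1}^3\frac{y_i}{a_i}\equiv0.
\]
\end{example}

When the test fails, an algorithm needs a direction along which to move. It is supplied by the dual program. Let $\mathcal M$ be the set of linear functionals $\mathcal L$ on $\R[y,d]_{k+1,6k}$ such that
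\[
\mathcal L(1)=1,\qquad \mathcal L(\mathcal I)=0,\qquad \mathcal L(u^2)\ge0,\qquad\mathcal L(y_iu^2)\ge0\quad(i=1,\dots,k),
\]
for all $u\in\R[d]$ of degree at most $2k$. These are linear equations and linear matrix inequalities.

\begin{theorem}\label{dual}
Suppose that Assumption \ref{generic} holds and that (i) fails. For almost every $c\in\R^n$, the problem of minimizing $\mathcal L(c^\T d)$ over $\mathcal M$ has a solution. For every solution, the vector $\hat d=(\mathcal L(d_1),\dots,\mathcal L(d_n))$ satisfies $\hat d^\T P_i\hat d<0$ for all $i$.
\end{theorem}

\begin{proof}
Let $\Gamma_+$ be the set of real points of $\Gamma$ with $y\ge0$. It is nonempty by Lemma \ref{center}, and evaluation at any of its points belongs to $\mathcal M$.

Let $\mathcal L\in\mathcal M$. By Proposition \ref{core}(b), on $\R[y,d]_{1,4k}$ we can write
\[
\mathcal L(\varphi)=\sum_{\gamma\ {\rm real}}\theta_\gamma\varphi(\gamma)+\sum_{\{\gamma,\bar\gamma\}\ {\rm nonreal}}\operatorname{Re}\big(\theta_\gamma\varphi(\gamma)\big).
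\]
Choose $u$ that vanishes on $\Gamma$ outside one nonreal pair. As $u(\gamma)$ is an arbitrary complex number, $\mathcal L(u^2)\ge0$ forces $\theta_\gamma=0$. Next choose $u$ that vanishes on $\Gamma$ outside one real point. This gives $\theta_\gamma\ge0$ and $\theta_\gamma y_i\ge0$ for all $i$. So on $\R[y,d]_{1,4k}$, the functional $\mathcal L$ is given by a probability measure on $\Gamma_+$.

For almost every $c$, the function $c^\T d$ takes distinct values on the finite set $\Gamma_+$. The measure of an optimal $\mathcal L$ is then concentrated at one point, and Lemma \ref{center} applies to that point.
\end{proof}

Just as Yuan's lemma yields the S-lemma for one constraint, the Main Theorem yields an S-lemma for any number of constraints.

\begin{corollary}\label{slemma}
Let $Q_1,\dots,Q_k$ be polynomials of degree at most two on $\R^n$. Assume that the set $\Omega=\{x:Q_i(x)\le0,\ i=2,\dots,k\}$ is the closure of the set where these inequalities are strict. For almost every $(G,a)$, we have $Q_1\ge0$ on $\Omega$ if, and only if, the $k$ forms $x_0^2Q_i(x/x_0)$ have a certificate.
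\end{corollary}

\begin{proof}
By the assumption on $\Omega$, the inequality fails exactly when all the $Q_i$ are negative at some point. The set where all the homogenized forms are negative is open. If it is nonempty, it therefore contains a point with $x_0\neq0$.
\end{proof}

For $k=3$, this gives an exact semidefinite test of polynomial size for each lower bound on a quadratic function over two ellipsoids with a common interior point. This is the Celis-Dennis-Tapia problem, for which Yuan's lemma was devised and for which the basic semidefinite relaxation has a gap \cite{yuan,ba}.

We return to problem \eqref{problem}. The multiplier set may have many vertices even when its dimension is small. Squared slack variables let us replace it by a simplex.

\begin{lemma}\label{slack}
Let $\Pi$ be a polytope of dimension $N$, defined in its affine hull by affine inequalities $\ell_j\ge0$, $j=1,\dots,l$. Let $v^0,\dots,v^N$ be the vertices of a simplex $\Delta\supset\Pi$ in this affine hull, and let $P(v)$ be a symmetric matrix that depends affinely on $v$. For each $d$, we have $\max_{v\in\Pi}d^\T P(v)d<0$ if, and only if, some $w\in\R^l$ satisfies
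\[
d^\T P(v^i)d+\sum_{j=1}^l\ell_j(v^i)w_j^2<0,\qquad i=0,\dots,N.
\]
\end{lemma}

\begin{proof}
By linear programming duality,
\[
\max_{v\in\Pi}d^\T P(v)d=\min_{\theta\ge0}\ \max_{v\in\Delta}\Big(d^\T P(v)d+\sum_j\theta_j\ell_j(v)\Big).
\]
The inner maximum is attained at a vertex of $\Delta$. Put $\theta_j=w_j^2$.
\end{proof}

Assume MFCQ and $\Lambda(x^*)\ne\emptyset$, and let $N=\dim\Lambda(x^*)$. Choose a simplex that contains $\Lambda(x^*)$ and lies in its affine hull, with vertices $(\lambda^i,\mu^i)$, $i=0,\dots,N$. The $\mu^i$ may have negative entries. Let $A_0$ be the set of indices $j\in A(x^*)$ with $\mu_j=0$ for every multiplier, and let
\[
V=\{d:\ \nabla h_i(x^*)^\T d=0\ \forall i,\ \ \nabla g_j(x^*)^\T d=0\ \forall j\in A(x^*)\setminus A_0\}.
\]
All these objects can be found by linear programming. Consider the following quadratic forms in $(d,w,\tau)\in V\times\R^q\times\R$:
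\begin{equation}\label{forms}
d^\T\nabla^2_{xx}L(x^*,\lambda^i,\mu^i)d+\sum_{j\in A(x^*)}\mu^i_jw_j^2\quad(i=0,\dots,N),\qquad\quad \tau\,\nabla g_j(x^*)^\T d\quad(j\in A_0).
\end{equation}

\begin{theorem}\label{nlp}
Let $x^*$ be a feasible point of \eqref{problem} with MFCQ and $\Lambda(x^*)\neq\emptyset$, and put $k=N+|A_0|+1$. For almost every $(G,a)$, condition \eqref{soc} holds if, and only if, the $k$ forms \eqref{forms} have a certificate. Thus \eqref{soc} is equivalent to the feasibility of one semidefinite program of size $(n+q+1)^{O(k)}$. If \eqref{soc} fails, Theorem \ref{dual} returns a point $(d,w,\tau)$ such that $d$ or $-d$ is a critical direction of negative curvature for every multiplier.
\end{theorem}

\begin{proof}
Consider the linear program of minimizing $\nabla f(x^*)^\T d$ subject to the linearized active constraints. Its solution set is $C(x^*)$ and its dual solution set is $\Lambda(x^*)$. It has a strictly complementary pair of solutions \cite{gt}. Hence
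\[
C(x^*)=\{d\in V:\ \nabla g_j(x^*)^\T d\le0,\ j\in A_0\},
\]
and some $d\in V$ satisfies all these inequalities strictly. Such vectors are dense in $C(x^*)$.

If \eqref{soc} fails, it therefore fails at one of them. Taking $\tau=1$ and $w$ from Lemma \ref{slack} makes all the forms \eqref{forms} negative. Conversely, suppose that they are all negative at $(d,w,\tau)$. Then $d$ or $-d$ belongs to $C(x^*)$, and it violates \eqref{soc} by Lemma \ref{slack}. Now apply the Main Theorem and Theorem \ref{dual}.
\end{proof}

The same proof gives two variants. With $V=S(x^*)$ and without the forms indexed by $A_0$, it tests the restriction of \eqref{soc} to the critical subspace, with $k=N+1$. With $\varepsilon\|d\|^2$ subtracted from the first $N+1$ forms, where $\varepsilon>0$, a certificate proves that $x^*$ is a strict local minimizer. By compactness of the unit sphere, every point satisfying the sufficient condition of Theorem \ref{classical} has such a certificate for small $\varepsilon$.

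Theorem \ref{nlp} extends the first case of Theorem \ref{known} to any rank deficiency. We now turn to the second case. The degree of the certificate is also controlled by the increase of the rank.

\begin{theorem}\label{increase}
Let $x^*$ be a feasible point with MFCQ and $\Lambda(x^*)\neq\emptyset$. Suppose that $\operatorname{rank}J(x)\le\operatorname{rank}J(x^*)+\kappa$ near $x^*$. Then the restrictions of $\nabla^2_{xx}L(x^*,\lambda,\mu)$ to $S(x^*)$, for $(\lambda,\mu)\in\Lambda(x^*)$, form a polytope $\Pi$ of dimension at most $\kappa(\kappa+1)/2$. Consequently, for almost every $(G,a)$, the restriction of \eqref{soc} to $S(x^*)$ is equivalent to a certificate for at most $\kappa(\kappa+1)/2+1$ forms, with one slack variable for each facet of $\Pi$.
\end{theorem}

\begin{proof}
Let $S=S(x^*)$ and $W=\operatorname{Ker}J(x^*)^\T$. For $\nu\in W$, let $P(\nu)$ be the corresponding combination of the Hessians of the active constraints, restricted to $S$. Differences of multipliers lie in $W$, so it suffices to bound $\dim P(W)$. Define the quadratic map $Q:S\to W^*$ by $Q(d)(\nu)=d^\T P(\nu)d$.

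Use bases adapted to $W$ and $S$, in which $J(x^*)$ is an invertible block bordered by zeros. For $d\in S$, the Schur complement of the corresponding block of $J(x^*+td)$ is $\frac t2Q'(d)+o(t)$. It has rank at most $\kappa$, so $\operatorname{rank}Q'(d)\le\kappa$.

We may assume $Q\neq0$. Choose $d$ with $Q(d)\ne0$ at which $Q'$ has its largest rank $r\le\kappa$. Since $Q'(d)d=2Q(d)\neq0$, there is a subspace $S'\ni d$ of dimension $r$ on which $Q'(d)$ is injective. By the constant rank theorem, $Q(S')$ contains the image of a neighborhood of $d$ in $S$. So a form $P(\nu)$ that vanishes on $S'$ vanishes near $d$, and hence on $S$. This gives $\dim P(W)\le r(r+1)/2$. The last assertion follows from Lemma \ref{slack} and the Main Theorem.
\end{proof}

For $\kappa=1$ the polytope is a point or a segment, and Yuan's lemma gives the result of Mascarenhas. For $\kappa=2$, nothing in the proof bounds the number of facets by a polynomial in $n$ and $q$. Our last theorem shows that this difficulty cannot be avoided. The reduction adapts an idea of Matsui \cite{matsui}; see also \cite{pv}.

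\begin{theorem}\label{hard}
It is coNP-hard to decide \eqref{soc} for problems with rational quadratic data, even when MFCQ holds, $\Lambda(x^*)\ne\emptyset$, $C(x^*)=S(x^*)$ is a plane, and the rank of $J(x)$ never exceeds that of $J(x^*)$ by more than two.
\end{theorem}

\begin{proof}
Let $c_1,\dots,c_l$ be positive integers with sum $b$. The NP-complete Partition problem asks for $\bar v\in\{0,1\}^l$ with $2\sum c_i\bar v_i=b$. Introduce variables $d\in\R^2$ and $v=(v_i,v_{ij})$, where $1\le i\le l$ and $1\le j<i$. Put
\[
T(v)=\sum_i5^iv_i,\qquad R(v)=\sum_i25^iv_i+2\sum_{j<i}5^{i+j}v_{ij},
\]
and consider the system
\begin{equation}\label{strict}
\begin{gathered}
0<v_i<d_1^2,\qquad \max\{0,v_i+v_j-d_1^2\}<v_{ij}<\min\{v_i,v_j\},\\
\Big|2\sum_ic_iv_i-b\,d_1^2\Big|<\frac{d_1^2}{2},\qquad 0<d_1d_2<T(v),\qquad R(v)<d_2^2+\frac{d_1^2}{8b}.
\end{gathered}
\end{equation}

We claim that \eqref{strict} is solvable exactly when a partition exists. The system is invariant under $(d,v)\mapsto(td,t^2v)$, $t\ne0$, and it forces $d_1\neq0$. So we may take $d_1=1$. Let $\varepsilon_i=v_i(1-v_i)$. The first line of \eqref{strict} gives
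\[
-\varepsilon_i\le-\min\{v_iv_j,(1-v_i)(1-v_j)\}\le v_{ij}-v_iv_j\le\min\{v_i(1-v_j),v_j(1-v_i)\}\le\varepsilon_i.
\]
Therefore
\[
\frac1{8b}>R(v)-T(v)^2\ge\sum_i25^i\varepsilon_i\Big(1-2\sum_{j<i}5^{j-i}\Big)\ge\sum_i\varepsilon_i.
\]
Let $\bar v_i\in\{0,1\}$ be nearest to $v_i$, so that $|v_i-\bar v_i|\le2\varepsilon_i$. The integer $2\sum c_i\bar v_i-b$ has absolute value less than $\frac12+4b\sum\varepsilon_i<1$, so it is zero. Conversely, given a partition $\bar v$, take $v_i\in(0,1)$ close to $\bar v_i$, $v_{ij}=v_iv_j$, $d_1=1$, and $d_2$ slightly below $T(v)$. This solves \eqref{strict}, and the claim is proved.

Write \eqref{strict} as a list of inequalities $Q_r(d)+\ell_r(v)<0$, with $Q_r$ quadratic forms and $\ell_r$ linear forms. Consider the problem
\[
\mbox{minimize }\ \theta\qquad\mbox{subject to }\ Q_r(d)+\ell_r(v)-\theta\le0\ \mbox{ for all }r,
\]
at $x^*=(d,v,\theta)=0$. MFCQ holds, as the direction of increasing $\theta$ shows. The multipliers are the vectors $\mu\ge0$ with $\sum\mu_r=1$ and $\sum\mu_r\ell_r=0$. The two bounds on $v_1$ provide one. A critical direction has $\theta=0$ and $\ell_r(v)\le0$ for all $r$, which forces $v=0$. Hence $C(x^*)=S(x^*)$ is the $d$-plane. In particular, the rank of $J(x^*)$ is two less than the number of variables, so it can increase by at most two.

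Finally, linear programming duality gives
\[
\max_{\mu\in\Lambda(x^*)}\sum_r\mu_rQ_r(d)=\min_v\max_r\big(Q_r(d)+\ell_r(v)\big).
\]
So \eqref{soc} holds exactly when \eqref{strict} has no solution, that is, when there is no partition.
\end{proof}

\section{Final remarks}\label{sec:final}

A second-order condition that involves all multipliers can be tested without generating them. If the dimension of the multiplier set and the number of indices violating strict complementarity are bounded, one convex program of polynomial size either certifies the condition or produces a direction of negative curvature for all multipliers at once. The first bound cannot be replaced by a bound on the increase of the rank, by Theorem \ref{hard}. The second cannot be dropped, since testing copositivity is hard \cite{mk}. In particular, the value one in the conjecture of \cite{ams} is the largest increase of the rank that avoids coNP-hardness on the critical subspace through a reduction to WSOC.

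The result is structural. Our degrees are too large for practical computation, we have not bounded the bit size of the coefficients, and we claim no improvement on the running times in \cite{barvinok,gp}. It would be useful to know the least degrees that suffice, beginning with $k=3$. Also, the identity \eqref{cert} uses the stationarity equations of the barrier. We do not know whether there is a degree bound independent of $n$ for Positivstellensatz certificates that use only the forms and their products.

\end{document}
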